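# The exact order of a norm-accelerated Hyperpower method for almost every Hermitian residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordero and Torregrosa recently introduced a Hyperpower-type scheme, CTM, which approximates the inverse of an $n\times n$ matrix with four matrix products per step and a scalar accelerator built from norms. They stated that its order is six. We determine its order for Hermitian initial residuals and almost every initial spectrum in $(-1,1)^n$. With the Frobenius norm, the order is $6$ for $n=1$, $(3+\sqrt{33})/2$ for $n=2$, and exactly $4$ for every $n\ge3$. With the spectral norm, it is the root $p_n>4$ of $(p-4)((p/2)^n-2)=2$. Nevertheless, for every Hermitian residual of spectral radius less than one, the Frobenius version reaches a tolerance $\varepsilon\le 1/8$ in at most $O(\log n+\log\log(1/\varepsilon))$ more iterations than the sixth-order Hyperpower method, whatever the condition number. All results refer to exact arithmetic.

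**Key words.** Matrix inverse, Hyperpower methods, scalar accelerators, order of convergence, discrete dynamics.

## 1. Introduction

The inverse of a nonsingular matrix $A\in\mathbb C^{n\times n}$ can be approximated using matrix products alone. The basic example is the Newton–Schulz iteration [11], which is the case $p=2$ of the Hyperpower method HP$p$,

$$X_{k+1}=X_k(I+R_k+\dots+R_k^{p-1}),\qquad R_k=I-AX_k .$$

Here $R_{k+1}=R_k^p$, so the order can be read from a single step.

Several schemes let the coefficients vary during the iteration. They are chosen from spectral bounds by Pan and Schreiber [10], and by minimizing a residual in [8, 13]. Adapting an accelerator of Singh, Sharma and Kumar [12], Cordero and Torregrosa [3] proposed the scheme CTM,

$$Y_k=X_k(2I-AX_k),\qquad X_{k+1}=Y_k\big((2+\nu_k)I-(1+\nu_k)AY_k\big),\qquad \nu_k=\frac{\|I-AY_k\|^2}{\|I-AX_k\|^2}.$$

It uses four products per step, and its residuals satisfy

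$$R_{k+1}=(1+\nu_k)R_k^4-\nu_kR_k^2,\qquad \nu_k=\|R_k^2\|^2/\|R_k\|^2. \tag{1.1}$$

For a real scalar, (1.1) becomes $R_{k+1}=R_k^6$. Theorem 2.1 of [3] asserts order six for matrices too, but the quartic terms need not cancel. With the Frobenius norm, $R_0=\varepsilon\operatorname{diag}(2,-1,-1)$ gives $R_1=2\varepsilon^3R_0+O(\varepsilon^6)$.

One slow step does not determine the order along an orbit (see [2] for this distinction in nonlinear systems). The iteration reshapes the spectrum of the residual, and could steer it towards configurations where the quartic terms do cancel. We therefore ask: *what order does CTM attain on a typical orbit, and how does it depend on the dimension and on the norm?*

We answer this for Hermitian residuals, which arise from the usual initial estimation $X_0=\alpha A^*$. For almost every spectrum of $R_0$ in $(-1,1)^n$, the orders are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | $n\to\infty$ |
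|---|---|---|---|---|---|---|
| Frobenius norm | 6 | 4.372 | 4 | 4 | 4 | 4 |
| Spectral norm | 6 | 4.606 | 4.261 | 4.124 | 4.061 | $4+2^{1-n}(1+o(1))$ |

So the steering does occur with the spectral norm in every dimension $n\ge2$, and with the Frobenius norm in dimension two. The main difficulty is to exclude it for the Frobenius norm when $n\ge3$. To our knowledge, the order of CTM along orbits has not been determined before.

Our approach is dynamical. Normalizing an iteration and studying the induced map on spectra goes back to Akaike [1]. Controlling orbits through Jacobians and volumes is a standard technique in complex dynamics [5, 7], and irrational attraction rates are known for holomorphic germs in two variables [6]. Those results do not apply directly here: our map is not analytic at its fixed point and, for the Frobenius norm, the Jacobian of its leading term vanishes identically.

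Section 2 proves convergence and computes the orders. Section 3 treats efficiency and the number of iterations. Section 4 analyzes the critical set of the iteration and proves an estimate used in Section 2. Section 5 discusses the experiments of [3], and Section 6 concludes.

## 2. Main results

Throughout, $R_0\neq0$ is Hermitian and the norm in (1.1) is the Frobenius or the spectral norm. All $R_k$ have the same eigenvectors, and their vectors of eigenvalues satisfy $r_{k+1}=f(r_k)$, where

$$f_i(r)=r_i^2\big((1+\nu)r_i^2-\nu\big).$$

Put $\rho=\max_i|r_i|$. Then $\nu=\sum r_i^4/\sum r_i^2$ for the Frobenius norm and $\nu=\rho^2$ for the spectral norm. In both cases $\rho^2/n\le\nu\le\rho^2$. We write

$$\Omega=(-1,1)^n\setminus\{0\},\qquad L_k=-\ln\rho_k,\qquad y=r/\sqrt\nu .$$

An orbit has **exact order** $p$ if $L_k/p^k$ has a finite positive limit. In that case $\ln\|R_{k+1}\|/\ln\|R_k\|\to p$ in any norm, and the same holds for the errors $A^{-1}-X_k$.

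"Almost every" refers to Lebesgue measure. The notation $a\asymp b$ means that $a/b$ lies between positive constants. Constants may depend on $n$ and on the orbit, but not on $k$.

### 2.1. Convergence and Jacobians

**Theorem 2.1.** *For a Hermitian $R_0$ and either norm, CTM converges to $A^{-1}$ if and only if $\rho_0<1$. In that case*

$$\rho_k^6\le\rho_{k+1}\le\rho_k^4 .$$

*Proof.* If $\rho\ge1$, an eigenvalue of largest modulus is mapped to $\rho^4+\nu\rho^2(\rho^2-1)\ge1$. If $\rho<1$, then $-\nu\le(1+\nu)r_i^2-\nu\le r_i^2$, so

$$|f_i(r)|\le\rho^2r_i^2 . \tag{2.1}$$

Moreover, an eigenvalue of largest modulus is mapped to

$$\rho^6+(\rho^2-\nu)\rho^2(1-\rho^2)\ge\rho^6 . \tag{2.2}$$

The theorem follows. ∎

We now compute the Jacobian of $f$. Define

$$e(x)=2(1+\nu)x^2-1,\qquad g_1(x)=\frac{x^2((4+3\nu)x^2-1)}{e(x)},\qquad g_2(x)=\frac{x}{e(x)},$$

and put $e_i=e(y_i)$ and $G_j=\sum_i g_j(y_i)$. We use the polynomials

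$$Y=\prod_i y_i,\qquad V(y,\nu)=G_1\prod_ie_i,\qquad W(y)=\Big(G_2\prod_ie_i\Big)\Big|_{\nu=0}.$$

For the Frobenius norm, $y$ lies on the compact smooth hypersurface

$$\Sigma=\Big\{y\ne0:\ \sum y_i^4=\sum y_i^2\Big\},$$

which is a radial graph over the unit sphere. The derivative of $f$ is

$$Df=\operatorname{diag}(2\nu r_ie_i)-\big(r_i^2-r_i^4\big)_i\,\nabla\nu^T,\qquad \partial_j\nu=2r_j(2r_j^2-\nu)/\|r\|^2 . \tag{2.3}$$

The formula for the determinant of a rank-one update gives

$$\det Df=\prod_i(2\nu r_ie_i)\cdot\frac{\nu}{\|y\|^2}\sum_i\frac{y_i^4(2y_i^2+1)}{e_i}.$$

Since $(1+\nu)x^4(2x^2+1)/e(x)=g_1(x)+x^4-x^2$, this becomes

$$\det Df=\frac{2^n\,\nu^{(3n+2)/2}}{(1+\nu)\|y\|^2}\,YV . \tag{2.4}$$

For the spectral norm, let $*$ be the index of largest modulus, which is unique almost everywhere. Then $f_*=r_*^6$, and $f_i$ depends only on $r_i$ and $r_*$. Hence

$$\det Df=6r_*^5\prod_{i\ne*}2\nu r_ie_i . \tag{2.5}$$

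Both Jacobians are nonzero almost everywhere; for (2.4), which is rational in $r$, test $y=(1,\dots,1)$. Thus preimages of null sets under $f$ are null.

Let $H=\{r:\sum r_i=0\}$, and let $\pi$ be the orthogonal projection onto $H$. Determinants of maps between hyperplanes are taken in orthonormal bases. Put $\Lambda_k=-\ln|\det Df^k(r_0)|$.

**Lemma 2.2.** *(a) Let $w\ge0$ be integrable on $\mathbb R^n$. For almost every $r_0\in\Omega$,*

$$\ln w(r_k)\le\Lambda_k+O(k).$$

*(b) Use the Frobenius norm, and let $w\ge0$ be integrable on $H$. For almost every $r_0\in\Omega$ and every $k_0$,*

$$\ln w(\pi r_k)\le-\ln\big|\det\big(\pi Df^{k-k_0}(r_{k_0})|_H\big)\big|+O(k)\qquad(k\to\infty).$$

*Proof.* For the Frobenius norm, $f^k$ is rational of degree at most $8^k$. For the spectral norm, it agrees piecewise with one of $n^k$ polynomial maps of degree at most $6^k$. By Bézout's inequality, each point has at most $C^k$ preimages at which the Jacobian is nonzero. The change of variables formula gives

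$$\int_\Omega\sum_k(2C)^{-k}\,w(f^kr)\,|\det Df^k(r)|\,dr\le2\int w .$$

The series is therefore finite almost everywhere, which proves (a).

For (b) with $k_0=0$, apply the same argument to $\pi\circ f^k$ on each hyperplane parallel to $H$, and use Fubini's theorem. The general case follows because preimages of null sets are null. ∎

### 2.2. The Frobenius norm

For $n=1$ we have $\rho_{k+1}=\rho_k^6$. For $n=2$ all orbits can be classified.

**Theorem 2.3.** *Let $n=2$ and $r_0\in\Omega$, and use the Frobenius norm. If $|r_{0,1}|=|r_{0,2}|$, or if some $R_k$ is singular, the exact order is $6$. Otherwise, and hence for almost every $r_0$,*

$$\rho_{k+2}\asymp\rho_{k+1}^3\,\rho_k^6,$$

*and the exact order is $(3+\sqrt{33})/2$.*

*Proof.* Let the squared eigenvalues be $s$ and $qs$, with $0\le q\le1$. A prime denotes the next iterate. If $q\in\{0,1\}$, then $\nu=s$, $\rho'=\rho^6$ and $q'=q$.

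Suppose $0<q<1$, and put

$$\gamma=\frac{q(1-q)}{s(1+q^2)} .$$

The new eigenvalues are $\nu s^2(1+\gamma)$ and $\nu s^2(q^2-\gamma)$. Therefore

$$\rho'\asymp\rho^6(1+\gamma),\qquad q'=\Big(\frac{\gamma-q^2}{1+\gamma}\Big)^2,\qquad 1-q'=\frac{(1+q^2)(1-q^2+2\gamma)}{(1+\gamma)^2}. \tag{2.6}$$

In particular $q'<1$, so we may assume that $0<q_k<1$ for all $k$.

For small $s$ we have $1+\gamma\le1/s$, and so $1-q'\ge(1-q)s^2$. As $s'\le s^4$, the quantity $z=(1-q)/s$ satisfies $z'\ge z/s$. Thus $z_k\to\infty$.

For large $k$ it follows that $\gamma\ge qz/2\ge2q^2$, and then $q'\ge\min(\gamma,1)^2/16$. Consequently

$$\gamma'\ge q'z'/2\ge\min(\gamma,1)^2/s .$$

If $\gamma_k<1$ for all large $k$, the negative numbers $2^{-k}\ln\gamma_k$ would increase at each step by at least $2^{-k}L_k\to\infty$, which is impossible. So $\gamma_k\ge1$ for some large $k$, and the displayed inequality gives $\gamma_k\to\infty$.

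Now (2.6) yields $q_k\to1$, $\rho'\asymp\rho^6\gamma$ and $1-q'\asymp1/\gamma$. Hence $\gamma'\asymp1/(\gamma\rho'^2)$. Eliminating $\gamma$ gives

$$L_{k+2}=3L_{k+1}+6L_k+O(1).$$

The characteristic roots are $(3\pm\sqrt{33})/2$. The coefficient of the larger root is positive because $L_k\ge4^kL_0$. ∎

For $n\ge3$, set $\theta=\sum y_i$ and

$$M_\theta=\Big\{y\in\Sigma:\sum y_i=\theta\Big\},\qquad M=M_0 .$$

On $M$, the vectors $(1)_i$ and $(2y_i^3-y_i)_i$ are independent, as one sees by pairing them with $y$. So $M_\theta$ is smooth for small $\theta$. The following estimate is proved in Section 4.

**Proposition 2.4.** *Let $n\ge3$ and $0<t<1$. There is $\delta>0$ such that the surface integrals*

$$\int_\Sigma|YV|^{-t},\qquad\int_{M_\theta}|YV|^{-t},\qquad\int_M|W|^{-t}$$

*are bounded uniformly for $0\le\nu\le\delta$ and $|\theta|\le\delta$.*

**Theorem 2.5.** *Let $n\ge3$ and use the Frobenius norm. For almost every $r_0\in\Omega$ there is $C>0$ such that*

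$$L_k=C\,4^k+O(3.5^k).$$

*In particular, the exact order is four.*

*Proof.* Let $c_k=L_{k+1}-4L_k$, so that $0\le c_k\le2L_k$. We must show that $c_k=O(3.5^k)$.

The choice of $\nu$ gives the trace identity

$$\sum_if_i(r)=\nu\sum_ir_i^4\asymp\rho^6 .$$

Hence $\theta_k>0$ for $k\ge1$, and $T_k=-\ln\theta_k$ satisfies

$$T_{k+1}=2L_k-c_k+O(1),\qquad -O(1)\le T_k\le L_k/2+O(1). \tag{2.7}$$

*Step 1: a first bound, from $n$-dimensional volume.* Put

$$U_k=-\ln|Y(y_k)V(y_k,\nu_k)|\ge-O(1),\qquad B_k=\Lambda_k-nL_k-T_k .$$

By (2.4),

$$\Lambda_{k+1}=\Lambda_k+(3n+2)L_k+U_k+O(1). \tag{2.8}$$

Use polar coordinates $(\sqrt\nu,y)$. By Proposition 2.4, the function $|\nu^{n/2}\theta\,YV|^{-t}$ is integrable over $\{\nu\le\delta\}$: the second integral handles $|\theta|\le\delta$, and the first handles the rest. Lemma 2.2(a) gives

$$t(nL_k+T_k+U_k)\le\Lambda_k+O(k). \tag{2.9}$$

Taking $t=1/2$ and using (2.8), we get $\Lambda_{k+1}\le3\Lambda_k+O(L_k)$. Since $L_{k+1}\ge4L_k$, it follows that $\Lambda_k=O(L_k)$. Letting $t\to1$ along a sequence in (2.9), we obtain

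$$U_k\le B_k+o(L_k),\qquad B_k\ge-o(L_k). \tag{2.10}$$

By (2.7), (2.8) and (2.10),

$$B_{k+1}=B_k+T_k+U_k-(n-1)c_k+O(1)\le2B_k+\tfrac12L_k-(n-1)c_k+o(L_k).$$

The finite number $\beta=\limsup B_k/L_k\ge0$ thus satisfies $4\beta\le2\beta+\frac12$, so $\beta\le\frac14$. Substituting back,

$$B_{k+1}\le L_k-(n-1)c_k+o(L_k). \tag{2.11}$$

As $n\ge3$, (2.10) and (2.11) imply $c_k\le L_k/2+o(L_k)$. By (2.7), $T_{k+1}\ge\frac32L_k-o(L_k)$.

Let $\bar y=y(\pi r)\in M$. Near $M$, the pair $(\bar y,\theta)$ gives smooth coordinates on $\Sigma$, and $\|y-\bar y\|=O(|\theta|)$. By Proposition 2.4, $|\nu^{n/2}\theta\,W(\bar y)|^{-t}$ is integrable over $\{\nu\le\delta,\ |\theta|\le\delta\}$. Arguing as for (2.10), we find $-\ln|W(\bar y_k)|\le B_k+o(L_k)$.

Since $V$ is bounded, these estimates give, for all $k\ge k_0$ with $k_0$ large,

$$\theta_k\le\rho_{k-1}^{1.4},\qquad |Y(y_k)|\ge\rho_{k-1}^{1.1},\qquad|W(\bar y_k)|\ge\rho_{k-1}^{1.1}. \tag{2.12}$$

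*Step 2: the images of $H$ stay close to $H$.* Let $s=(y_i^2)_i$ and $\Delta=\operatorname{diag}(2y_i(2y_i^2-1))$. Let $\Pi$ be the projection onto $H$ along $s$. Formula (2.3) reads

$$\nu^{-3/2}Df=\Pi\Delta+O(\nu). \tag{2.13}$$

Let $E$ be a hyperplane with orthonormal basis $v_1,\dots,v_{n-1}$ and normal vector $\xi=(1,\dots,1)+\zeta$, where $\zeta$ is small. Then

$$|\det(\Pi\Delta|_E)|\asymp|\det(\Delta v_1,\dots,\Delta v_{n-1},s)|\asymp|\xi^T\operatorname{adj}(\Delta)s|=2^{n-1}|Y(y)|\,\big|W(y)+O(\|\zeta\|)\big| . \tag{2.14}$$

Define $E_{k_0}=H$ and $E_{k+1}=Df(r_k)E_k$. After increasing $k_0$, we claim that $E_k$ is a hyperplane and that

$$\Big|\sum_iv_i\Big|\le\rho_{k-1}^{1.4}\,\|v\|\qquad(v\in E_k). \tag{2.15}$$

This holds for $k=k_0$. Assume it for $k$. By (2.12), errors of size $O(\rho_{k-1}^{1.4})$ are negligible relative to $W(\bar y_k)$ and to each coordinate of $y_k$. Also $\nu_k\le\rho_{k-1}^8$ is negligible relative to $\rho_{k-1}^{2.2}$. Thus (2.13) and (2.14) give

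$$\big|\det\big(\nu_k^{-3/2}\pi Df(r_k)|_{E_k}\big)\big|\asymp|Y(\bar y_k)W(\bar y_k)|\ge c\,\rho_{k-1}^{2.2}\ge c\,\rho_k^{0.55}. \tag{2.16}$$

The map in (2.16) is bounded, so its least singular value is at least $c'\rho_k^{0.55}$. By (2.13), the coordinates of $\nu_k^{-3/2}Df(r_k)v$ have sum $O(\rho_k^2\|v\|)$. Hence $E_{k+1}$ is a hyperplane on which $|\sum v_i|\le C\rho_k^{1.45}\|v\|$. The constants do not depend on $k_0$, so the induction closes.

*Step 3: the final bound, from $(n-1)$-dimensional volume.* Put

$$b_k=-\ln\big|\det\big(\pi Df^{k-k_0}(r_{k_0})|_H\big)\big|-(n-1)L_k,\qquad Z_k=-\ln|Y(\bar y_k)W(\bar y_k)|\ge-O(1).$$

By (2.15) and (2.16),

$$b_{k+1}=b_k+Z_k-(n-1)c_k+O(1).$$

Unlike the recurrence for $B_k$, this one has no term $T_k$.

Proposition 2.4 and the Cauchy–Schwarz inequality show that $|YW|^{-2/5}$ is integrable on $M$. Therefore

$$w(z)=\|z\|^{-(n-1)}(\ln\|z\|)^{-2}\,|Y(y(z))W(y(z))|^{-2/5}$$

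is integrable on $\{z\in H:\|z\|<1/2\}$. Since $\ln L_k=O(k)$, Lemma 2.2(b) gives $Z_k\le\frac52b_k+O(k)$. Hence

$$b_k\ge-O(k),\qquad b_{k+1}+(n-1)c_k\le\tfrac72b_k+O(k).$$

As $c_k\ge0$, we obtain first $b_k=O(3.5^k)$ and then $c_k=O(3.5^k)$. The theorem follows, with $C=L_0+\sum_kc_k4^{-k-1}$. ∎

### 2.3. The spectral norm

**Theorem 2.6.** *Let $n\ge1$ and use the spectral norm. For almost every $r_0\in\Omega$, the exact order is the unique root $p_n>4$ of*

$$(p-4)\big((p/2)^n-2\big)=2 .$$

*In particular, $p_1=6$, $p_2=1+\sqrt{13}$, and $p_n=4+2^{1-n}(1+o(1))$.*

*Proof.* Let $n\ge2$. Put $\xi_{k,i}=-\ln|r_{k,i}|$ and $d_i=(1+\nu)y_i^2-1$, so that $f_i=\nu r_i^2d_i$. Along the orbit, define

$$U_k=-\sum_{i\ne*}\ln|e_id_i|,\qquad B_k=\Lambda_k-\sum_i\xi_{k,i}.$$

By (2.5), $\det Df\cdot\prod_i(r_i/f_i)=6\prod_{i\ne*}(2e_i/d_i)$. As $|d_i|\le1$ and $|e_i|\le3$, we get $U_k\ge-O(1)$ and

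$$B_{k+1}\le B_k+U_k+O(1). \tag{2.17}$$

Moreover,

$$\xi_{k+1,*}=6L_k,\qquad \xi_{k+1,i}=2L_k+2\xi_{k,i}+O(1+|U_k|)\quad(i\ne*), \tag{2.18}$$

where $*$ is the dominant index at step $k$.

Consider the weight

$$w(r)=\prod_i|r_i|^{-1}\big(1+\big|\ln|r_i|\big|\big)^{-2}\prod_{i\ne*}|e_id_i|^{-1/2}.$$

It is integrable on $\Omega$. Indeed, for fixed $r_*$, the zeros of $e_id_i$ in $y_i$ are simple, uniformly separated, and of modulus at least $1/2$. Lemma 2.2(a) gives

$$U_k\le2B_k+4\sum_i\ln(1+\xi_{k,i})+O(k).$$

Together with (2.17) and (2.18), this shows that $m_k=1+\max(B_k,0)+\max_i\xi_{k,i}$ satisfies $m_{k+1}\le C(m_k+k)$. So the logarithms in the last display are $O(k)$. Then $B_{k+1}\le3B_k+O(k)$, and hence $U_k=O(3^k)$.

Let $x_k$ be the increasing rearrangement of $(\xi_{k,i})_i$, so that $x_{k,1}=L_k$. By (2.18), the ratio $q_k=x_{k,n}/L_k$ satisfies

$$q_{k+1}\le\max\Big(\frac32,\frac{1+q_k}2\Big)+o(1).$$

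Thus $\limsup q_k\le3/2$, and eventually $2x_{k,1}+2x_{k,n}<6x_{k,1}$. In other words, the dominant eigenvalue becomes the smallest in modulus at the next step. Sorting is Lipschitz, so

$$x_{k+1}=Nx_k+O(3^k),\qquad (Nx)_i=2x_1+2x_{i+1}\ \ (i<n),\qquad(Nx)_n=6x_1 .$$

The matrix $N$ is nonnegative and irreducible with $N_{11}>0$, so it is primitive. Its Perron root is $2\mu$, where $\mu$ is the positive root of

$$\mu^n=\mu^{n-1}+\dots+\mu+3 .$$

This root exceeds $2$ and satisfies $(\mu-2)(\mu^n-2)=1$. Hence $2\mu=p_n$.

If $\ell$ is a positive left Perron vector, then $\ell^Tx_k=Cp_n^k+O(3^k)$. Here $C>0$, because $L_k\ge4^kL_0$. By the Perron–Frobenius theorem, $x_k/p_n^k$ converges to a positive vector. The asymptotic formula follows from $p_n-4=2/((p_n/2)^n-2)$. ∎

**Remark 2.7.** Lebesgue measure on real or complex matrices induces an absolutely continuous measure on singular values. So, for each fixed $\alpha>0$, Theorems 2.3, 2.5 and 2.6 give the order from $X_0=\alpha A^*$ for almost every $A$ with $\alpha\|A\|_2^2<2$. By Fubini's theorem, they also give it for almost every $A$ and almost every $\alpha\in(0,2/\|A\|_2^2)$.

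The particular value $\alpha=\|A\|_F^{-2}$ used in [3] confines $r_0$ to the hyperplane $\sum r_i=n-1$. Theorems 2.1, 2.3 and 3.1 cover this value, but Theorems 2.5 and 2.6 make no assertion about it.

## 3. Computational efficiency analysis

The Ostrowski index [9] of a method of order $p$ with $m$ products per step is $p^{1/m}$. In the setting of Theorem 2.5, the index of CTM is $4^{1/4}=\sqrt2$ rather than $6^{1/4}$. This is the index of the Newton–Schulz method.

The index ignores the initial phase, in which $\rho_k$ is close to one. That phase is long for ill-conditioned matrices, and it is where the accelerator helps.

Let $N(\varepsilon)$ and $N_6(\varepsilon)$ be the first indices with $\rho_k\le\varepsilon$ for CTM and HP6, started from the same $X_0$.

**Theorem 3.1.** *Use the Frobenius norm. Let $R_0$ be any Hermitian residual with $0<\rho_0<1$. Let $0<\varepsilon\le1/8$ and $q=\ln(1/\varepsilon)/\ln8$. Then*

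$$0\le N(\varepsilon)-N_6(\varepsilon)<2+\log_6(4n^{1/3})+\log_4q-\log_6q .$$

*Proof.* The lower bound follows from Theorem 2.1.

For the upper bound, let $K=N(1/8)$ and suppose first that $K\ge1$. Bernoulli's inequality gives $(1+\nu)s-\nu\le s^{1+\nu}$ for $s\ge0$. Therefore

$$-\frac18\le-\frac{\nu^2}{4(1+\nu)}\le f_i(r)\le|r_i|^{4+2\nu}.$$

For $k\le K-2$ we have $\rho_{k+1}>1/8$. By the arithmetic–geometric mean inequality,

$$L_{k+1}\ge(4+2\nu_k)L_k\ge6\nu_k^{1/3}L_k .$$

By (2.1), $\|R_{k+1}\|_F^2\le\|R_k^2\|_F^2=\nu_k\|R_k\|_F^2$. Hence

$$\prod_{k\le K-2}\nu_k\ge\frac{\|R_{K-1}\|_F^2}{\|R_0\|_F^2}>\frac1{64n}.$$

It follows that $\ln8>L_{K-1}\ge6^{K-1}L_0/(4n^{1/3})$. Theorem 2.1 gives $N(\varepsilon)\le K+\lceil\log_4q\rceil$, whereas $N_6(\varepsilon)\ge\log_6(q\ln8/L_0)$. Subtraction proves the bound.

If $K=0$, put $q'=\ln(1/\varepsilon)/L_0\le q$. Either both counts are zero, or $q'>1$ and their difference is less than $1+\log_4q'-\log_6q'$. ∎

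For example, if $n\le1000$ and $\varepsilon\ge10^{-16}$, CTM needs at most four iterations more than HP6, regardless of the conditioning.

## 4. Stability analysis: the critical set

The functions $YV$ and $W$ measure how strongly the iteration compresses volumes. We first show that the critical zeros of $G_1$ and $G_2$ are only mildly degenerate, and then deduce Proposition 2.4.

Put $\omega=1/\sqrt2$ and $u(x)=2x^3-x$. The tangent space of $M$ at $y$ is

$$\Big\{v:\ \sum v_i=\sum u(y_i)v_i=0\Big\}.$$

Every $y\in\Sigma$ has a coordinate of modulus at least one. The inequality is strict if some coordinate has modulus in $(0,1)$.

### 4.1. Critical points

In this subsection $\nu=0$. The sets $\Sigma$ and $M$ are taken in $\mathbb R^m$, and no coordinate of $y$ equals $\pm\omega$.

In both lemmas, the Lagrange condition has the form $\psi(y_i)=\lambda$ for all $i$. The Hessian on $M$ is then a nonzero multiple of $\sum\psi'(y_i)v_i^2$, restricted to the tangent space.

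Vectors whose entries sum to zero on each group of equal coordinates of $y$ are tangent. Consequently:

$(\dagger)$ If the coordinates take $j$ distinct values and all $\psi'(y_i)\ne0$, the Hessian has rank at least $m-j$.

**Lemma 4.1.** *Let $y\in\Sigma$ have no zero coordinate, and let $G_1(y)=0$. Then $y$ is not critical for $G_1|_\Sigma$. If $y\in M$ is critical for $G_1|_M$, its Hessian has rank at least two.*

*Proof.* We have $g_1(x)=2x^2+x^2/e(x)$. The Lagrange condition is $\psi(y_i)=\lambda$, where

$$\psi(x)=x\big(2-e^{-2}+\gamma e\big),\qquad e=e(x),$$

and $\lambda=0$ in the case of $\Sigma$.

Let $\langle\cdot\rangle$ denote the average with weights $y_i^2/\|y\|^2$. The equations $y\in\Sigma$ and $G_1=0$ say that $\langle e\rangle=1$ and $\langle e^{-1}\rangle=-2$. Multiplying the Lagrange condition by $y_i$ and summing gives

$$\gamma=\langle e^{-2}\rangle-2\ge2 .$$

For $0<|x|<\omega$, write $\tau=-e(x)\in(0,1)$. Then $2-\tau^{-2}-\gamma\tau\le2-(\tau^{-2}+2\tau)\le-1$, so $\psi(x)$ has the sign of $-x$.

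Since $G_1=0$, some coordinate has $g_1<0$, that is, $1/2<|y_i|<\omega$. Hence $\lambda\ne0$, which proves the first assertion.

Now let $y\in M$. Replacing $y$ by $-y$ if necessary, assume $\lambda>0$. Then all coordinates in $(-\omega,\omega)$ are negative. We have

$$\psi'=2+3e^{-2}+4e^{-3}+\gamma(3e+2),$$

which is positive for $|x|>\omega$. So the positive coordinates have a single value $P>\omega$. There is at most one value below $-\omega$, and its modulus is less than $P$ because $\psi$ is odd. Thus $P>1$ and $\lambda>\psi(1)=1+\gamma$.

At any solution of $\psi(x)=\lambda$ in $(-\omega,0)$, we get $\tau^{-2}>3+\gamma(1-\tau)$, and in particular $\tau<1/\sqrt3$. Hence

$$\tau^{-2}(4/\tau-3)>2\tau^{-2}>2+\gamma(2-3\tau),$$

which means $\psi'(x)<0$. There is therefore only one such solution, and its modulus exceeds $1/2$.

The coordinates take at most three values, so $(\dagger)$ settles the case $m\ge5$.

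If $m\le4$, the negative coordinates outnumber the positive ones, so $P$ occurs once. Then

$$P^4-P^2=\sum_{y_i<0}|y_i|\big(|y_i|-|y_i|^3\big)\le\frac{2P}{3\sqrt3},$$

and so $P\le2/\sqrt3<1/2+\omega$. Since $P$ is the sum of the other moduli, each greater than $1/2$, this forces $y=(P,-P/2,-P/2)$ up to order. Then $P^2=4/3$ and $G_1=52/15-2/3\ne0$, a contradiction. ∎

**Lemma 4.2.** *Let $m\ge3$. If $y\in M$ is a critical point of $G_2|_M$ with $G_2(y)=0$, its Hessian has rank at least two.*

*Proof.* Put

$$h(x)=-g_2'(x)=\frac{e+2}{e^2}=\frac1{4(x-\omega)^2}+\frac1{4(x+\omega)^2}.$$

This function is even and strictly convex on each interval of its domain. It increases on $[0,\omega)$ and decreases on $(\omega,\infty)$, with $h(0)=1$ and $h(1)=3$.

The Lagrange condition is $\psi(y_i)=\lambda$ with $\psi=h+\beta u$. By symmetry we may assume $\beta\ge0$.

*Case 1: $\beta=0$.* The coordinates have one modulus $P\ge1$ and at most one other, $q<\omega$. If $P$ is the only modulus, then $m$ is even and $(\dagger)$ applies. The value $q=0$ would force $P=1$, which is impossible because $h(0)\ne h(1)$.

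If $q>0$ occurs, the equations $\sum y_i=G_2=0$ show that each modulus occurs equally often with both signs. On four coordinates equal to $(P,-P,q,-q)$, consider the tangent vectors

$$v=(1,1,-1,-1),\qquad v'=(-u(q),u(q),u(P),-u(P)).$$

The form $\sum h'(y_i)v_i^2$ vanishes at $v$. It pairs $v$ with $v'$ to give $-2h'(P)u(q)-2h'(q)u(P)<0$. Its rank is therefore at least two.

*Case 2: $\beta>0$.* Let

$$I_1=(-\infty,-\omega),\quad I_2=(-\omega,0),\quad I_3=(0,\omega),\quad I_4=(\omega,\infty).$$

The function $u$ is positive on $I_2\cup I_4$ and negative on $I_1\cup I_3$. Since $h(y_i)=\lambda-\beta u(y_i)$, the coordinates in these intervals are ordered as follows:

$$\text{by modulus: } I_2<I_3<I_1<I_4;\qquad\text{by the value of }1/e:\ I_3<I_2<I_4<I_1 .$$

The equations $\sum y_i=G_2=0$ say that the $|y_i|$-weighted mean of $1/e_i$ is the same over the positive and the negative coordinates. So both $I_2$ and $I_4$ are occupied, and so is at least one of $I_1$, $I_3$.

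The largest coordinate $P$ thus exceeds $1$ and exceeds the modulus of every negative coordinate. A coordinate in $I_2$ gives $\lambda>1=\psi(0)$, so no coordinate is zero. We claim that

$$u(y_i)\,\psi'(y_i)<0\quad\text{and}\quad u(y_i)<u(P)\qquad\text{whenever }y_i\ne P. \tag{4.1}$$

The second inequality is immediate from $P>1$. For the first, we consider each interval.

- On $I_1$, both $h'$ and $u'$ are positive.
- On $I_3$, convexity and $\psi(0)<\lambda$ give $\psi'(y_i)>0$.
- On $I_4$, strict convexity gives $\psi'<0$ at a solution of $\psi=\lambda$ smaller than $P$.
- On $I_2$, write $y_i=-q$ and $\tau=1-2q^2$. From $\beta<\beta u(P)<\lambda=h(q)+\beta q\tau$ and $q\tau<1/2$, we get $\beta<2h(q)$. Also $h'(q)/h(q)=4q(4-\tau)/(\tau(2-\tau))\ge8q$. As $6q^2-1<4q$, it follows that $\psi'(-q)=-h'(q)+\beta(6q^2-1)<0$.

*Case 2a: $m\ge5$ and $\psi'(P)\ne0$.* The radical of the Hessian consists of the tangent vectors of the form $v_i=(a+bu(y_i))/\psi'(y_i)$. If it were two-dimensional, all vectors of this form would be tangent. That would give

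$$\sum_i\frac{u(y_i)\,(u(P)-u(y_i))}{\psi'(y_i)}=0,$$

contrary to (4.1). So the rank is at least $m-3\ge2$.

*Case 2b: $m\ge5$ and $\psi'(P)=0$.* Let $j$ be the number of coordinates different from $P$. In these $j$ variables the form is nondegenerate, and the tangent space projects onto a hyperplane. The rank is thus at least $j-2$.

The negative coordinates outnumber those equal to $P$. So it only remains to exclude $m=5$ with two coordinates equal to $P$ and three negative ones.

In that situation $P>1$ minimizes $\psi$ on $I_4$. Therefore $\psi'(1)=5\beta-20<0$ and $\lambda\le\psi(1)=3+\beta$.

Every coordinate $-q\in I_2$ has $q\le1/2$. Otherwise $\tau=1-2q^2<1/2$ and

$$h(q)\le3+\beta(1-q\tau)\le7-2\tau,$$

whereas $h(q)+2\tau=2\tau^{-2}-\tau^{-1}+2\tau>7$ for $0<\tau<1/2$.

Both $I_1$ and $I_2$ are occupied. Two coordinates in $I_2$ would give $2P<P+1$, which is false. As $\psi$ is increasing on $I_1$, we conclude that $y=(P,P,-\ell,-\ell,-q)$.

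Write $P=\mu+d$ and $\ell=\mu-d$, so that $q=4d$. The condition $y\in\Sigma$ reads

$$4(\mu^4-\mu^2)+(24\mu^2-4)d^2+4d^4=16d^2-q^4,$$

which forces $\mu<1$. By the convexity of $h$,

$$G_2(y)=-2\int_\ell^Ph+\frac q{1-2q^2}\le-q\,h(\mu)+2q<0,$$

a contradiction.

*Case 2c: $m\in\{3,4\}$.* Append a zero coordinate if $m=3$, and write

$$\chi(x)=\prod_i(x-y_i)=x^4+ax^2+bx+c .$$

On $M$, Newton's identities give $a=-\|y\|^2/2$ and $c=(a^2+a)/2$. Hence

$$G_2=-\frac14\Big(\frac{\chi'(\omega)}{\chi(\omega)}+\frac{\chi'(-\omega)}{\chi(-\omega)}\Big)=-\frac{b\,(2a^2-3)}{8\chi(\omega)\chi(-\omega)} .$$

We have $b\ne0$, because $-P$ is not a coordinate. So $\|y\|^2=\sqrt6$.

For $m=3$ this is impossible, since $c=0$ gives $\|y\|^2=2$. For $m=4$, the factorization shows that $y$ is critical for $\|y\|^2$ on $M$. It is thus critical on $H\setminus\{0\}$ for the homogeneous function $\sum y_i^4/\|y\|^4$, with value $1/\sqrt6$.

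In the coordinates $\xi_i=y_i+y_4$, $i=1,2,3$, this function equals

$$\frac34-\frac12\,\frac{\sum\xi_i^4}{(\sum\xi_i^2)^2}.$$

Its critical values are $1/4$, $1/2$ and $7/12$. None equals $1/\sqrt6$, so this case does not occur. ∎

### 4.2. Proof of Proposition 2.4

We use two local facts. In each, the functions depend smoothly on parameters, and the integral over a small fixed box is bounded uniformly for parameters near a base value.

**(F1)** *If at the base point $G\ne0$, or $dG\ne0$, or the Hessian of $G$ has rank at least two, then $\int|G|^{-t}$ is bounded.*

The first two cases are clear. In the third, the Morse lemma with parameters gives $G=\pm z_1^2\pm z_2^2+c$, with $c$ independent of $z_1,z_2$. On a square, $z_1^2\pm z_2^2$ has a distribution density with at most a logarithmic singularity. Hölder's inequality then gives a bound independent of $c$.

**(F2)** *If $z_1,\dots,z_l$ are local coordinates vanishing at the base point, and $G=\sum_{i\le l}1/z_i+K$ with $K$ smooth, then $\int|z_1\cdots z_lG|^{-t}$ is bounded.*

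Put $v=1/z_1$. On a small box, $\partial G/\partial v\in[1/2,3/2]$. Hence

$$\int|z_1G|^{-t}dz_1=\int|v|^{t-2}|G|^{-t}dv\le\int_{|G|\le1}|G|^{-t}dv+\int_{|v|\ge1}|v|^{t-2}dv\le C .$$

The other factors are integrable.

By compactness, it suffices to work near one point $y^*$ of $\Sigma$ or $M$. Call an index *zero* if $y_i^*=0$, *polar* if $y_i^*=\pm\omega$, and *regular* otherwise. The function $u$ vanishes exactly at the zero and polar coordinates.

Let $g$ be $g_1$ or $g_2$, according to the integral, and let $G$ be the corresponding sum. At a polar index $g$ has a simple pole. So $z_i=1/g(y_i)$ is a local coordinate, smooth in $\nu$, with $|z_i|\asymp|e_i|$.

*The ordinary case.* On $\Sigma$, solve the constraint for one regular coordinate. On $M_\theta$, solve the two constraints for two regular coordinates; this is possible if $u$ takes two different values on them. The zero and polar coordinates remain free.

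If there is a polar index, apply (F2), treating the zero coordinates as parameters.

Suppose there is none. For $W$, apply (F1) and Lemma 4.2. For $YV$, treat the zero coordinates as parameters, and apply (F1) and Lemma 4.1 to the vector of nonzero coordinates.

In either situation, the remaining factor $\prod_{\text{zero}}|y_i|^{-t}$, when present, is integrable.

*The exceptional case.* It remains to consider $y^*\in M$ such that $u$ has a single value on the regular coordinates. One of them has modulus at least one, so they all equal the same number $P$, with $|P|\ge1$.

Let there be $j$ regular and $l$ polar indices. Then

$$j|P|=i\omega\quad\text{for an integer }0\le i\le l,\qquad j(P^4-P^2)=l/4 .$$

These equations imply $l\ge4$. Indeed, $l\le3$ would give $j\le2$. If $j=1$, then $i\ge2$, so $P^2\ge2$ and $l\ge8$. If $j=2$, then $i=l=3$ and $P^2=9/8$, which violates the second equation.

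Solve the equation of $\Sigma$ for one regular coordinate. The remaining coordinates are $z=(z_1,\dots,z_l)$ and the other nonpolar ones, denoted by $\zeta$. The constraint $\sum y_i=\theta$ becomes

$$\Theta(z,\zeta,\nu)=\theta .$$

At the base point, $\partial\Theta/\partial z_i=\kappa_i\ne0$, because $u(\pm\omega)=0$. It suffices to bound the integral of $|z_1\cdots z_lG|^{-t}$ over this hypersurface in $z$, uniformly in $\zeta$, $\nu$ and $\theta$. Here $G=\sum1/z_i+K$ with $K$ smooth.

On a dyadic shell, write $z=\sigma x$ with $1/2\le\|x\|\le1$. The constraint takes the form

$$\frac{\Theta(\sigma x,\zeta,\nu)-\Theta(0,\zeta,\nu)}{\sigma}=a .$$

Its left side is smooth in $(x,\sigma,\zeta,\nu)$, and equals $\sum\kappa_ix_i$ at $\sigma=0$ and the base values of $\zeta,\nu$. The contribution of the shell is

$$\sigma^{(l-1)(1-t)}\int\Big|x_1\cdots x_l\Big(\sum1/x_i+\sigma K\Big)\Big|^{-t}.$$

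Near any point of the shell, solve the constraint for a nonzero coordinate of $x$, treating $a$ as another parameter. If some coordinate vanishes at that point, (F2) applies. Otherwise, the Hessian of $\sum1/x_i$ is nondegenerate on $\mathbb R^l$. Its restriction to a hyperplane has rank at least $l-2\ge2$, so (F1) applies.

By compactness of the shell, the last integral is uniformly bounded. The factors $\sigma^{(l-1)(1-t)}$ are summable over dyadic $\sigma$, which completes the proof. ∎

## 5. Comparison with experimental results

We report no new computations. In the tests of [3] on random matrices, CTM and HP6 need 14 and 13 iterations for $n=300$, and 16 each for $n=1000$. Their counts also coincide on the four structured matrices of order 500. This agrees with Theorem 3.1, although the stopping test in [3] uses the Frobenius norm.

Some of the computed orders in [3] are close to six. This is compatible with asymptotic order four, because a step behaves like a sixth-order step whenever one eigenvalue lags far behind the others.

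To see this, suppose that $|r_{k,1}|=\rho_k<1$ and $\sum_{i\ge2}r_{k,i}^2\le\eta\rho_k^4$. Then $\nu_k\ge\rho_k^2-\eta\rho_k^4$, and (2.1) and (2.2) give

$$\rho_k^6\le\rho_{k+1}\le(1+\eta)\rho_k^6 .$$

For $n\ge2$ and any fixed $\eta$, Theorems 2.3 and 2.5 show that this condition holds only finitely many times on almost every orbit. A computation in double precision can stop before it ceases to hold.

## 6. Conclusions

For Hermitian residuals and almost every initial spectrum in $(-1,1)^n$, the order of CTM depends on both the dimension and the norm. With the Frobenius norm it is $(3+\sqrt{33})/2$ for $n=2$ and four for all $n\ge3$. With the spectral norm it is an explicit algebraic number that tends to four exponentially fast as $n$ grows. Typical orbits have order six only in dimension one.

The accelerator is still useful, since the Frobenius version stays within a few iterations of HP6 at practical sizes and tolerances, independently of the conditioning. We have not determined the typical order for non-Hermitian residuals, or for the exact scaling $\alpha=\|A\|_F^{-2}$ when $n\ge3$.

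## References

1. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.
2. R. A. Castro Marín, *Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.
3. A. Cordero and J. R. Torregrosa, *Improving the efficiency of a Hyperpower method for approximating inverse matrices*, arXiv:2609.04433, 2026.
4. H. Federer, *Geometric Measure Theory*, Springer, 1969 (for the change of variables formula in Lemma 2.2).
5. C. Favre and M. Jonsson, *Brolin's theorem for curves in two complex dimensions*, Ann. Inst. Fourier, 53 (2003), pp. 1461–1501.
6. C. Favre and M. Jonsson, *Eigenvaluations*, Ann. Sci. École Norm. Sup., 40 (2007), pp. 309–349.
7. V. Guedj, *Propriétés ergodiques des applications rationnelles*, arXiv:math/0611302, 2006.
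8. M. V. Kostadinov, M. Krstić, K. Rajković, and M. D. Petković, *Algorithm with variable coefficients for computing matrix inverses*, arXiv:2603.08196, 2026.
9. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1960.
10. V. Pan and R. Schreiber, *An improved Newton iteration for the generalized inverse of a matrix, with applications*, SIAM J. Sci. Stat. Comput., 12 (1991), pp. 1109–1130.
11. G. Schulz, *Iterative Berechnung der reziproken Matrix*, Z. Angew. Math. Mech., 13 (1933), pp. 57–59.
12. H. Singh, J. R. Sharma, and S. Kumar, *A simple yet efficient two-step fifth-order weighted-Newton method for nonlinear models*, Numer. Algorithms, 93 (2023), pp. 203–225.
13. S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, and M. W. Mahoney, *PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training*, arXiv:2601.22137, 2026.
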